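# KINKS IN THE TRACE RATIO PROBLEM AND PLANE CURVES WITH MANY DEEP OVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace ratio problem for positive definite $n\times n$ matrices $A,B$ is usually solved through the sum $f(\rho)$ of the $p$ largest eigenvalues of $A-\rho B$. This paper asks at how many points $f$ can fail to be differentiable. The largest possible number is shown to be at least $(1/3-o(1))n^2$, uniformly for $1\le p\le n-1$, and at most $3n(n+2)/8$. The construction also gives nonsingular real algebraic plane curves of degree $d$ with $(1/3-o(1))d^2$ ovals of depth $\lfloor d/2\rfloor-1$. This improves Orevkov's constant $9/32$, and with it the lower bound for the maximal number of components of an intersection of three real quadrics.

**Key words.** Trace ratio, eigenvalue crossings, regularization, real algebraic curves.

## 1. Introduction.

Many methods of dimension reduction maximize
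$$\frac{\mathrm{Tr}\,[V^TAV]}{\mathrm{Tr}\,[V^TBV]},\qquad V\in\mathbb R^{n\times p},\quad V^TV=I, \tag{1.1}$$
where $A$ and $B$ are symmetric positive definite. Ngo, Bellalij, and Saad [10] compute the optimal value $\rho_*$ as the root of
$$f(\rho)=\max_{V^TV=I}\mathrm{Tr}\,[V^T(A-\rho B)V]=\mu_1(\rho)+\cdots+\mu_p(\rho), \tag{1.2}$$
where $\mu_1(\rho)\ge\cdots\ge\mu_n(\rho)$ are the eigenvalues of $A-\rho B$. Their Proposition 4.4 gives the derivative $f'(\rho)=-\mathrm{Tr}\,[V^TBV]$, with $V$ a maximizer in (1.2), and is intended to cover multiple eigenvalues. Their Proposition 3.2 asserts that the optimal subspace is unique.

Both statements have exceptions when $\mu_p=\mu_{p+1}$, see, e.g., [13, 6]. For instance, $A=\mathrm{diag}(3,2)$, $B=\mathrm{diag}(2,1)$, and $p=1$ give $f(\rho)=\max(3-2\rho,\,2-\rho)$. What can be hoped for is a derivative formula that holds outside a small set. We study how small that set can be guaranteed to be.

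A *kink* is a point at which $f$ is not differentiable. Let $K(n,p)$ be the largest number of kinks over all pairs of order $n$. For commuting matrices, kinks are vertices of one level in an arrangement of $n$ lines, so there are $O(np^{1/3})$ of them by Dey's theorem [5]. We will prove that, for an absolute constant $c>0$, all sufficiently large $n$, and all $1\le p\le n-1$,
$$\Big(\frac13-e^{-c\sqrt{\log n}}\Big)n^2\ \le\ K(n,p)\ \le\ \frac38\,n(n+2). \tag{1.3}$$
The eigenvalue curves cross in at most $n(n-1)/2$ points altogether. Thus *a single prescribed pair of consecutive eigenvalues can account asymptotically for two thirds of this total.*

The closest earlier work concerns the maximal number $\mathrm{Hilb}(d)$ of ovals of depth $\lfloor d/2\rfloor-1$ on a nonsingular real plane curve of degree $d$. Degtyarev, Itenberg, and Kharlamov [4] showed that it determines, to within one, the maximal number of components of a regular intersection of three real quadrics. They placed it between $d^2/4+O(d)$ and $3d^2/8+O(d)$. Orevkov [12] raised the lower constant to $9/32$, the best algebraic result known to us. By a construction with braids he reached $1/3$ for pseudoholomorphic curves, which need not be algebraic. Our construction reaches $1/3$ with algebraic curves.

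Several ingredients are borrowed. The upper bound follows [4] in using Petrovsky's inequality. Making a curve oscillate about a fixed curve by a small perturbation is Hilbert's method. Substituting polynomials of high degree into one fixed curve is an idea used in [7, 12]. The new step is a way to double a curve while keeping its old crossings, and then to bring the old and new crossings to the same level.

## 2. Preliminaries.

Adding multiples of $I$ to $A$ and $B$ changes $f$ by an affine function. So $K(n,p)$ is the same for positive definite pairs as for arbitrary real symmetric pairs. Passing to $(-A,-B)$ shows that $K(n,p)=K(n,n-p)$.

By Rellich's theorem [9], the eigenvalues of $A-\rho B$ can be labeled as real analytic functions of $\rho\in\mathbb R$. We call these functions *branches*.

LEMMA 2.1. *A point $\rho_0$ is a kink if and only if $\mu_p(\rho_0)=\mu_{p+1}(\rho_0)$ and two branches taking this value at $\rho_0$ have different slopes there.*

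*Proof.* Suppose that $r$ branches take the value $\mu_p(\rho_0)$ and that $k$ of them are needed in (1.2). The right derivative of $f$ uses the $k$ largest of their slopes, and the left derivative uses the $k$ smallest. These sums differ exactly when $k<r$ and the slopes are not all equal. □

Three known results will be used.

* *Helton–Vinnikov* [8]. Let $Q(u,v)$ be a real polynomial of degree $n$ with $Q(0,0)=1$, whose restriction to every real line through the origin has only real zeros. Then $Q=\det(I-uA_0-vB_0)$ for real symmetric $n\times n$ matrices $A_0,B_0$.
* *Petrovsky* [14], see also [1, Remark 2.3]. If a real form of degree $2k$ defines a nonsingular complex plane curve, then the subset of $\mathbb{RP}^2$ where it is nonnegative has Euler characteristic at most $\frac32k(k-1)+1$.
* *Nuij* [11]. If $g(x)$ has degree $k$ and only real roots, then $(1+\tau\partial_x)^kg$ has $k$ simple real roots for every real $\tau\ne0$.

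## 3. An upper bound.

PROPOSITION 3.1. *For $1\le p\le n-1$ we have $K(n,p)\le 3n(n+2)/8$.*

*Proof.* Factor $P(\rho,\mu)=\det(\mu I-A+\rho B)$ over $\mathbb R$. Each irreducible factor can be taken monic in $\mu$, and its total degree equals its degree in $\mu$. Let $Q$ be the product of the distinct factors of odd multiplicity, and $R$ the product of the distinct factors of multiplicity at least two. Their degrees $a$ and $b$ satisfy $a+2b\le n$. To a kink $\rho_0$ we attach the point $z=(\rho_0,\mu_p(\rho_0))$.

Suppose that $R(z)=0$. By Lemma 2.1, $z$ is either a singular point of $R=0$ or a common zero of $R$ and a simple factor of $P$. A reduced curve of degree $b$ has at most $b(b-1)/2$ singular points. With Bézout's theorem, this leaves at most $b(b-1)/2+ab$ such kinks.

Suppose now that $R(z)\ne0$, so that $a\ge1$. Let $\lambda_1(\rho)\ge\cdots\ge\lambda_a(\rho)$ be the roots of $Q(\rho,\cdot)$, and put $\lambda_0=+\infty$, $\lambda_{a+1}=-\infty$. Every component of $\{Q\neq0\}$ has the form
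$$\{(\rho,\mu):\ \rho\in\mathcal I,\ \lambda_{i+1}(\rho)<\mu<\lambda_i(\rho)\},$$
where $\mathcal I$ is a maximal open interval on which $\lambda_i>\lambda_{i+1}$. In particular it is contractible.

The branches through $z$ are distinct, and $P/Q$ is a square that does not vanish at $z$. Hence, just to the right of $\rho_0$, the numbers $\mu_p>\mu_{p+1}$ are consecutive roots of $Q$, and $Q$ has sign $(-1)^p$ between them. The kink is therefore the left endpoint of $\mathcal I$ for some component of $\Omega=\{(-1)^pQ>0\}$. At least one component of $\Omega$ has $\mathcal I$ unbounded on the left, because $Q(\rho,\cdot)$ has simple roots for $\rho\ll0$. So there are at most $\chi(\Omega)-1$ kinks of this kind.

Choose $2k\in\{a+1,a+2\}$ and set
$$\widetilde Q=(-1)^p\sigma^{2k}Q(\rho/\sigma,\mu/\sigma),\qquad E=\rho^{2k}+\mu^{2k}+\sigma^{2k}.$$
The function $\widetilde Q/E$ on $\mathbb{RP}^2$ is positive exactly on $\Omega$, and it has finitely many critical values. For small $\varepsilon>0$, the set $\{\widetilde Q\ge\varepsilon E\}$ is thus a deformation retract of $\Omega$. The complex curve $\widetilde Q=\varepsilon E$ is nonsingular for all but finitely many $\varepsilon$, since $E=0$ is nonsingular. Petrovsky's inequality gives $\chi(\Omega)-1\le3a(a+2)/8$. Finally,
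$$\tfrac38a(a+2)+ab+\tfrac12b(b-1)\le\tfrac38(a+2b)(a+2b+2)\le\tfrac38n(n+2).\qquad\square$$

## 4. Conversion to a polynomial problem.

Let $J=[-1,1]$, and let $\mathcal P(m,\ell)$ be the real span of the monomials $x^at^b$ with $a\ell+b\le m\ell$. The *roots* of a polynomial $F(t,x)$ are always its roots in $x$. Closeness of polynomials refers to their coefficients.

A *node* of $F$ is a real point at which
$$F=F_t=F_x=0,\qquad F_{xx}\ne0,\qquad F_{xx}F_{tt}<F_{xt}^2.$$
Equivalently, it is a double root at which two real analytic branches $x=\varphi_1(t)$ and $x=\varphi_2(t)$ cross with different slopes. Its *level* is one plus the number of larger roots.

We call $F\in\mathcal P(m,\ell)$ *admissible of type $(m,\ell)$* if the following hold:

1. The coefficient of $x^m$ is $1$, and all roots are real for $t\in J$.
2. For $t\in J$ the roots are simple, except at finitely many $t\in(-1,1)$. At each of these there is exactly one multiple root, and it is a node.

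Only nodes over $J$ are counted. A *model* is an admissible polynomial whose nodes all have level 1. If it has $N$ nodes, its *density* is $e=N/(m^2\ell)$.

### 4.1. From nodes to kinks.

LEMMA 4.1. *Let $F$ be admissible of type $(M,1)$ with $N\geq1$ nodes, all of level $k$. Then $K(n,p)\ge4N$ whenever $0\le p-k\le n-2M$.*

*Proof.* Let $x_i(t)$ be the roots of $F$, and take $\beta$ so large that $x_i+\beta>0$ on $J$. In polar coordinates $(u,v)=(r\cos\theta,r\sin\theta)$, define
$$Q(u,v)=r^{2M}F(\cos2\theta,\ r^{-2}-\beta)=\prod_{i=1}^M\big(1-r^2(x_i(\cos2\theta)+\beta)\big). \tag{4.1}$$
The monomial $x^at^b$ contributes $(1-\beta r^2)^a(u^2-v^2)^br^{2(M-a-b)}$, so $Q$ is a polynomial. It has degree $2M$ and satisfies the hypotheses of the Helton–Vinnikov theorem. Write $Q=\det S$ with $S=I-uA_0-vB_0$. By (4.1), the eigenvalues of $S$ are $1\pm r\sqrt{x_i+\beta}$.

Each node $(t,x)$ gives four points with $\cos2\theta=t$ and $r=(x+\beta)^{-1/2}$. The substitution in (4.1) is a local diffeomorphism there, so these are nondegenerate critical points of $Q$. At each of them, $S$ has exactly $k-1$ negative and two zero eigenvalues.

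These $4N$ points satisfy $\cos\theta\le\kappa$ for some $\kappa\in(0,1)$ independent of $\beta$. Let $r_{\min}$ and $r_{\max}$ be the extreme radii on $\{Q=0\}$. Their ratio tends to 1 as $\beta\to\infty$, so we may choose $\beta$ and $u_0$ with $\kappa r_{\max}<u_0<r_{\min}$. Then $S_0=S(u_0,0)$ is positive definite, and all $4N$ points lie in the half-plane $u<u_0$. Parametrize this half-plane by $(u,v)=(u_0-1/\mu,\ \rho/\mu)$ with $\mu>0$. We get
$$\mu\,S_0^{-1/2}SS_0^{-1/2}=\mu I-(A-\rho B),$$
where $A=-S_0^{-1/2}A_0S_0^{-1/2}$ and $B=-S_0^{-1/2}B_0S_0^{-1/2}$.

By Sylvester's law of inertia, at each of our points $\mu$ is a double eigenvalue of $A-\rho B$, with exactly $k-1$ eigenvalues above it. In particular the $4N$ values of $\rho$ are distinct. The two branches have different slopes, because the critical point is nondegenerate.

Finally, append $n-2M$ diagonal entries to $A$ and as many zeros to $B$. Take $p-k$ of the new entries larger than all $4N$ values of $\mu$, and the rest smaller than all of them. Lemma 2.1 gives $4N$ kinks. □

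### 4.2. Perturbations that keep the nodes.

The next lemma is a version of the classical independence of nodes that underlies Brusotti's theorem [2]. We give a direct proof.

LEMMA 4.2. *Let $F$ be admissible of type $(m,\ell)$ with nodes $z_i=(t_i,x_i)$, $1\le i\le N$. Then $U\mapsto(U(z_i))_i$ maps $\mathcal P(m-1,\ell)$ onto $\mathbb R^N$.*

*Proof.* Suppose that $\sum_ic_iU(z_i)=0$ for all $U\in\mathcal P(m-1,\ell)$. Write
$$R(t,x,y)=\frac{F(t,x)-F(t,y)}{x-y}=\sum_{a=0}^{m-1}y^aR_a(t,x),\qquad R_a\in\mathcal P(m-1-a,\ell).$$
We examine the function
$$H(t,x)=\sum_i c_i\frac{R(t,x,x_i)}{t-t_i}=\sum_aR_a(t,x)\sum_i\frac{c_ix_i^a}{t-t_i}$$
on the complex curve $F=0$.

Near $t_i$, all $m$ roots of $F$ are analytic in $t$. Since $x_i$ is a double root, $R(t_i,x,x_i)=F(t_i,x)/(x-x_i)$ vanishes at every root of $F(t_i,\cdot)$. So $H$ is bounded on the curve near $t=t_i$.

As $t\to\infty$ on the curve, $x=O(|t|^\ell)$ and hence $R_a=O(|t|^{(m-1-a)\ell})$. By assumption $\sum_ic_ix_i^at_i^b=0$ for $b\le(m-1-a)\ell$. Expanding $1/(t-t_i)$ in powers of $1/t$ gives $H=O(|t|^{-2})$.

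The elementary symmetric functions of the values of $H$ at the $m$ roots are therefore rational functions of $t$ that have no poles and vanish at infinity. They are zero. Thus, for almost every $t$, the polynomial $H(t,\cdot)$ has degree less than $m$ and vanishes at $m$ distinct points. So $H\equiv0$. The $t_i$ are distinct, and the residue of $H$ at $t_i$ is $c_iF(t_i,x)/(x-x_i)$. Hence every $c_i$ is zero. □

LEMMA 4.3. *Let $\Phi_{\tau,U}(t,x)$ be polynomials of bounded degree, monic of fixed degree in $x$, depending smoothly on $\tau\in\mathbb R$ and on a vector $U$. Let $z_1,\dots,z_N$ be nodes of $\Phi_{0,0}$, and assume that $U\mapsto(\Phi_{0,U}(z_i))_i$ is a linear map onto $\mathbb R^N$.*

1. *For small $\tau$ there is $U_\tau$, tending to $0$ with $\tau$, such that $\Phi_{\tau,U_\tau}$ has nodes $z_i(\tau)\to z_i$.*
2. *Suppose that over a compact set of values of $t$ the roots of $\Phi_{0,0}$ are real, and simple apart from the $z_i$. Then, for small $\tau$, the same is true of $\Phi_{\tau,U_\tau}$ and the $z_i(\tau)$, and the levels are unchanged.*

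*Proof.* Each $z_i$ is a nondegenerate critical point, so it continues smoothly as a critical point of $\Phi_{\tau,U}$. The derivative in $U$ of the vector of critical values at $(0,0)$ is the given linear map. The implicit function theorem provides $U_\tau$ for which all these values vanish. The other conditions defining a node are open.

Simple real roots persist, so for (2) it suffices to work near a node. Write $\Phi=\Phi_{\tau,U_\tau}$ and suppose, say, that $\Phi_{xx}>0$ there. Fix a narrow box around $z_i$ such that, for small $\tau$, $\Phi$ is strictly convex in $x$, is positive on the upper and lower sides, and has its minimum $\psi(t)=\min_x\Phi(t,x)$ between them. If the box is small enough, then
$$\psi''=(\Phi_{xx}\Phi_{tt}-\Phi_{xt}^2)/\Phi_{xx}<0.$$
Since $\psi=\psi'=0$ at the node, $\psi<0$ elsewhere. This gives two distinct real roots for every other $t$ in the box. The levels are unchanged by continuity of the roots. □

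## 5. Models of density close to one third.

Three operations will turn a model of density $e$ into one of density nearly $(1+e)/4$. The fixed point of this map is $1/3$.

### 5.1. Flattening.

The first operation preserves the density and squeezes all nodes into an arbitrarily thin horizontal strip. We write $T_k$ for the Chebyshev polynomial of degree $k$. It takes each value in $(-1,1)$ at $k$ points of $(-1,1)$, with nonzero derivative.

LEMMA 5.1. *Let $F$ be a model of type $(m,\ell)$ and density $e$. Take integers $D\ge2$ and $L\ge1$, put $h=\ell D$ and $M=mh$, and let $0\le j<h$. There is a monic polynomial $q(x)$ of degree $M$ with the following properties.*

1. *Zero is a root of multiplicity $m$. The other roots are real and simple, and exactly $jm$ are positive.*
2. *Arbitrarily close to $q$ there are admissible polynomials of type $(M,L)$ with exactly $eM^2L$ nodes, all of level $jm+1$.*

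*Proof.* Choose $t_*>1$ so close to 1 that $F(t_*,\cdot)$ has distinct real roots $a_1,\dots,a_m$. Replace $F$ by
$$(t+t_*)^{m\ell}\,F\Big(\frac{t_*t+1}{t+t_*},\ \frac{x}{(t+t_*)^\ell}\Big).$$
The fractional linear map preserves $J$, and $t+t_*>0$ on $J$. So this is a model of the same type and density. Its terms with $a\ell+b=m\ell$ add up to $\prod_i(x-a_it^\ell)$.

Let $g(x)$ have degree $h$ and simple real roots, exactly $j$ of them positive, with $g(0)=0$ and $g'(0)=1$. For $\varepsilon,\delta>0$ define
$$F_\delta(t,x)=(\varepsilon\delta^h)^m\,F\Big(T_D(x/\delta),\ \frac{g(x)-\delta T_{hL}(t)}{\varepsilon\delta^h}\Big). \tag{5.1}$$
The monomial $x^at^b$ of $F$ contributes $(\varepsilon\delta^h)^{m-a}(g-\delta T_{hL})^a\,T_D(x/\delta)^b$, where $Db\le(m-a)h$. Hence $F_\delta\in\mathcal P(M,L)$, and as $\delta\to0$,
$$F_\delta\ \longrightarrow\ \prod_{i=1}^m\big(g(x)-\varepsilon\,2^{(D-1)\ell}a_ix^h\big).$$
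Fix $\varepsilon$ so small that each factor has degree $h$ and simple real roots near those of $g$. Every factor vanishes at 0, and two different factors have no other common root. After division by its leading coefficient, the limit is a polynomial $q$ satisfying (1). We make $F_\delta$ monic in the same way.

For small $\delta$ and $t\in J$, there are $M-m$ simple real roots of $F_\delta$ near the nonzero roots of $q$. To find the remaining $m$, put $x=\delta\xi$. The ordered roots $y_1\ge\cdots\ge y_m$ of $F$ are real and Lipschitz on a neighborhood of $J$, and simple there apart from the nodes. For $\xi$ in a fixed interval slightly larger than $J$, the equation $F_\delta=0$ says that, for some $i$,
$$T_{hL}(t)=\psi_i(\xi),\qquad\text{where}\quad\psi_i(\xi)=\frac{g(\delta\xi)}{\delta}-\varepsilon\delta^{h-1}y_i(T_D(\xi)).$$
Since $h\ge2$, both $\psi_i(\xi)-\xi$ and its Lipschitz constant tend to zero with $\delta$. So $\psi_i$ is strictly increasing and its range contains $J$. The $i$th equation has a unique solution $\xi_i(t)$, and $\xi_1\ge\cdots\ge\xi_m$. The only possible equality is $\xi_1=\xi_2$. It occurs exactly when $T_D(\xi_1)$ is the abscissa of a node of $F$.

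Each of the $em^2\ell$ abscissas gives $D$ values $\xi\in(-1,1)$. For small $\delta$ we have $\psi_1(\xi)\in(-1,1)$, so each $\xi$ gives $hL$ values of $t$. At the resulting points, the substitution in (5.1) is a local diffeomorphism, so $F_\delta$ has a nondegenerate saddle. The root is exactly double, because $\xi_3,\dots,\xi_m$ account for $m-2$ of the $m$ roots near zero. These points are therefore nodes. Their level is $jm+1$, and their number is $em^2\ell\cdot D\cdot hL=eM^2L$. □

### 5.2. Doubling.

We now multiply a flattened model by a companion whose smallest root crosses that of the model many times. Because the old nodes lie in a thin strip, a correction of degree less than $m$ is enough to keep the companion below all of them.

LEMMA 5.2. *With the notation of Lemma 5.1, there are an admissible polynomial $G$ of type $(2M+2,L)$ and a point $t_0\in(-1,1)$ such that the nodes of $G$ consist of*

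1. *$eM^2L$ nodes at the largest root, all with $t>t_0$, and*
2. *$(M+1-m)(M+1)L$ nodes at the smallest root, all with $t<t_0$.*

*Proof.* Take $q$ from Lemma 5.1 with $j=0$, and choose $-\beta$ smaller than all its roots.

We first find a polynomial $g(x)$ of degree less than $m$, nonzero at $-\beta$ and at the roots of $q$, such that
$$\widetilde q=q+(x+\beta)^{M-m}g$$
has $M$ simple roots in $(-\beta,0)$. Let $g$ interpolate $-q/(x+\beta)^{M-m}$ at $-\eta,-2\eta,\dots,-m\eta$. The interpolated function vanishes to order $m$ at zero, so $g\to0$ as $\eta\to0^+$. For small $\eta$, the roots of $\widetilde q$ are these $m$ points and $M-m$ simple roots near the negative roots of $q$. Adding a suitable small constant to $g$ secures the nonvanishing conditions. In particular, $q$ and $\widetilde q$ have no common root.

Next, use Lemma 5.1 to choose a model $F_1$ of type $(M,L)$ with $eM^2L$ nodes, and put $F_2=F_1+(x+\beta)^{M-m}g$. Take $F_1$ so close to $q$ that the following hold for all $t\in J$: the roots of $F_2$ are real and simple; the roots of $F_1$ and $F_2$ exceed $-\beta$; no root is common to both; and the largest root of $F_1$ exceeds every root of $F_2$.

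Choose $t_0\in(-1,1)$ to the left of all nodes of $F_1$. Let $w(t)$ have degree $(M+1)L$ and simple zeros, all in $(-1,t_0)$. By Lemma 4.2, Lemma 4.3 applies to $(x+\beta)(F_1+U)+\tau w$ with $U\in\mathcal P(M-1,L)$. For small $\tau>0$ it gives a model
$$C=(x+\beta)(F_1+U_\tau)+\tau w(t)$$
of type $(M+1,L)$ with $eM^2L$ nodes, all to the right of $t_0$. For small distinct real numbers $\eta_i$, set
$$\widetilde C=C+g(x)\prod_{i=1}^{M+1-m}(x+\beta-\eta_i),\qquad G=C\,\widetilde C.$$
The added term has degree at most $M$, so $G$ is monic and lies in $\mathcal P(2M+2,L)$.

As $\tau$ and the $\eta_i$ tend to zero, $C\to(x+\beta)F_1$ and $\widetilde C\to(x+\beta)F_2$. For all small values of these parameters, $\widetilde C$ therefore has simple real roots over $J$, and the nodes of $C$ are nodes of $G$ at its largest root. A common root of $C$ and $\widetilde C$ must be the smallest root of both, near $-\beta$.

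Let $\varphi(t)$ be the smallest root of $C$. Fix $\tau>0$ so small that, in addition, $g(\varphi)$ and $(F_1+U_\tau)(t,\varphi)$ do not vanish on $J$. Then
$$\varphi(t)+\beta=-\frac{\tau w(t)}{(F_1+U_\tau)(t,\varphi(t))}$$
has exactly $(M+1)L$ zeros in $J$, all simple and all in $(-1,t_0)$. Now take the $\eta_i$ so small that the same is true of each $\varphi+\beta-\eta_i$. It follows that
$$\widetilde C(t,\varphi(t))=g(\varphi(t))\prod_i(\varphi(t)+\beta-\eta_i)$$
has exactly $(M+1-m)(M+1)L$ zeros in $J$, all simple and all in $(-1,t_0)$. At each of them the smallest roots of $C$ and $\widetilde C$ cross with different slopes. These are the nodes in (2), and $G$ has no other multiple roots over $J$. □

### 5.3. Turning.

The two groups of nodes lie at opposite ends of the list of roots, but over disjoint intervals. A half twist at $t_0$ brings them to the same end.

LEMMA 5.3. *For $G$ as in Lemma 5.2, there is a model of type $(2M+2,L+1)$ with as many nodes as $G$.*

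*Proof.* Put $k=2M+2$ and $s=t-t_0$. For $U\in\mathcal P(k-1,L)$ define
$$\Phi_{\tau,U}=(1+\tau\partial_x)^k\big[s^k\,(G+U)(t,x/s)\big].$$
Inside the bracket, $x^at^b$ becomes $x^at^bs^{k-a}$. So $\Phi_{\tau,U}$ is a monic polynomial in $\mathcal P(k,L+1)$.

The roots of $\Phi_{0,0}$ are those of $G$ multiplied by $s$, which reverses their order for $t<t_0$. Hence every node of $G$ becomes a node of level 1. The only other multiple root over $J$ is at $(t_0,0)$. Since $s\ne0$ at the nodes of $G$, Lemma 4.2 shows that Lemma 4.3 applies to their images. Let $U_\tau$ be the correction it provides.

Fix a small open interval around $t_0$ on whose closure $G$ has simple roots. For small $\tau\ne0$, the roots of $G+U_\tau$ are real on this interval. So are those of the bracket, which equals $x^k$ at $t_0$. By Nuij's result, $\Phi_{\tau,U_\tau}$ has simple real roots there. Lemma 4.3(2) covers the rest of $J$, so $\Phi_{\tau,U_\tau}$ is the required model. □

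### 5.4. The lower bound.

PROPOSITION 5.4. *For every integer $s\ge0$ there is a model of density at least $1/3-2^{-s}$ whose type $(m_s,\ell_s)$ satisfies $\log(m_s\ell_s)=O(s^2)$.*

*Proof.* Start from $F=x$, of type $(1,1)$ and density 0. Given the model for $s$, of type $(m,\ell)$ and density $e$, apply Lemmas 5.2 and 5.3 with $D=L=2^{s+2}$. Since $M=m\ell D\ge mD$, the new density is
$$\frac{eM^2L+(M+1-m)(M+1)L}{4(M+1)^2(L+1)}\ \ge\ \frac{1+e}{4}\Big(1-\frac1D\Big)^3\ \ge\ \frac13-\frac{2^{-s}}4-\frac1D\ =\ \frac13-2^{-s-1}.$$
The new type is $(2m\ell D+2,\ D+1)$. Thus $\log\ell_s=O(s)$, and $\log m_s$ grows by $O(s+1)$ at each step. □

THEOREM 5.5. *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le p\le n-1$,*
$$K(n,p)\ge\big(1/3-e^{-c\sqrt{\log n}}\big)n^2.$$
*This many kinks occur in the interval $(0,\rho_*)$ for some positive definite pair $A,B$.*

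*Proof.* For the inequality we may assume that $p\le n/2$. Take $s=\lfloor c_1\sqrt{\log n}\rfloor$, with the constant $c_1>0$ so small that the model of Proposition 5.4 has $m\ell\le\sqrt n$. Put $D=\lfloor n/(2m\ell)\rfloor-1$, $h=\ell D$, and $M=mh$. For large $n$ we have $D\ge2$, and
$$2m\ell\le n-2M<4m\ell.$$
Apply Lemma 5.1 with $L=1$ and $j=\min\{\lfloor(p-1)/m\rfloor,\ h-1\}$. It gives an admissible polynomial of type $(M,1)$ with $N\ge(1/3-2^{-s})M^2$ nodes, all of level $k=jm+1\le p$.

If $j=\lfloor(p-1)/m\rfloor$, then $p-k<m\le n-2M$. Otherwise
$$p-k=p-1-M+m<\tfrac12(n-2M)+m\le n-2M.$$
Lemma 4.1 therefore applies, and
$$K(n,p)\ge4N\ge(1/3-2^{-s})(n-4\sqrt n)^2. \tag{5.2}$$
This proves the inequality.

Given a pair with this many kinks, add a multiple of $I$ to make $B$ positive definite. Replacing $A$ by $A+\sigma B+\alpha I$ then replaces $f(\rho)$ by $f(\rho-\sigma)+p\alpha$. Choose $\sigma$ so that all kinks become positive. Then choose $\alpha$ so that $A$ is positive definite and $f>0$ at every kink. Since $f$ is decreasing, all kinks lie in $(0,\rho_*)$. □

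## 6. Two applications.

### 6.1. Regularization.

In practice a multiple of the identity is often added to $B$, as in the experiments of [10]. Call $\gamma>0$ a *jump* if problem (1.1) for the pair $(A,B+\gamma I)$ has two maximizers with different values of $\mathrm{Tr}\,[V^TBV]$. At a jump the optimal subspace is not unique.

COROLLARY 6.1. *For $1\le p\le n-1$, the largest number of jumps of a positive definite pair of order $n$ equals $K(n,p)$. For large $n$ it therefore satisfies (1.3).*

*Proof.* The optimal regularized ratio is the root $\rho$ of $f(\rho)-p\gamma\rho$, and the maximizers are those of (1.2) at this $\rho$. The relation $\gamma=f(\rho)/(p\rho)$ is a decreasing bijection from $(0,\rho_*)$ onto $(0,\infty)$. A maximum of a compact family of affine functions is differentiable exactly where all maximizing members have the same slope [3]. Here the slopes are $-\mathrm{Tr}\,[V^TBV]$, so jumps correspond to kinks in $(0,\rho_*)$. The last step in the proof of Theorem 5.5 moves all kinks of any pair into this interval. □

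### 6.2. Deep ovals and intersections of quadrics.

As in [4], an oval has depth $k$ if exactly $k-1$ other ovals surround it.

COROLLARY 6.2. *For all sufficiently large $d$,*
$$\mathrm{Hilb}(d)\ge\big(1/3-e^{-c\sqrt{\log d}}\big)d^2.$$
*Moreover, some regular complete intersection of three real quadrics in $\mathbb{RP}^{d-1}$ has at least this many connected components.*

*Proof.* Carry out the proof of Theorem 5.5 with $n=d$ and $p=1$, and consider the polynomial $Q$ of (4.1). It has no real zeros at infinity. On the ray of angle $\theta$ its zeros are
$$r_1(\theta)\le r_2(\theta)<r_3(\theta)<\cdots<r_M(\theta),$$
with equality at exactly $4N$ angles. So the set $r_1<r<r_2$ consists of $4N$ disjoint lenses, on which $Q<0$.

For small $\varepsilon>0$, the real curve $Q=-\varepsilon$ is smooth. It consists of $M-2$ nested ovals near $r_3,\dots,r_M$, together with at least one oval in each lens. It thus has at least $4N$ ovals of depth $M-1$. Add $\lfloor d/2\rfloor-M$ large concentric circles, and a distant line if $d$ is odd. A small perturbation makes the complex curve nonsingular without changing the topology of its real part. The result has degree $d$ and at least $4N$ ovals of depth $\lfloor d/2\rfloor-1$, and (5.2) gives the bound.

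By [4, Theorem 1.1.3], for $d\ge5$ the maximal number of components of a regular complete intersection of three real quadrics in $\mathbb{RP}^{d-1}$ is $\mathrm{Hilb}(d)$ or $\mathrm{Hilb}(d)+1$. This gives the second statement. □

## 7. Conclusion.

The derivative formula of [10] holds outside a set of at most $3n(n+2)/8$ points. For no choice of $p$ between $1$ and $n-1$ can this bound be reduced asymptotically by more than one ninth. The same examples raise the constant in the lower bound for deep ovals, and for components of intersections of three quadrics, from $9/32$ to $1/3$.

The examples are worst cases. A generic pencil has no real eigenvalue crossings, and a count of kinks does not by itself bound the number of Newton steps from below. We have also not determined the exact asymptotics of $K(n,p)$. The same gap between $1/3$ and $3/8$ appears in [1] for the number of real points of a plane curve whose real part is finite.
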